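# A Phase Transition in Data Memorization beyond Strong Data Processing Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Kornowski and Lyu (2025) bound the excess memorization of accurate classifiers from below using strong data processing inequalities (SDPIs). Their bounds are nearly tight in all three problems they study. We show that the method can be far from tight once examples are observed only up to a symmetry, and we give a lower bound that handles such problems.

Our main example is a cluster of unlabeled graphs. Each example keeps every edge of a hidden random graph with probability $s$ and then shuffles the $N$ vertices. For large constant average degree and small constant error, one example suffices for learning. The memorization needed with $n$ examples is
$$
N^{\Theta(1)}\ \text{ if }\ s\big(1-(1-s)^n\big)<\rho_\star,
\qquad
O(1)\ \text{ if }\ s\big(1-(1-s)^n\big)>\rho_\star,
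$$
where $\rho_\star\approx0.338$ is Otter's tree-counting constant. The SDPI bound is $O(1)$ on both sides. Thus one additional example can reduce memorization from polynomial to constant, and this can happen at any prescribed sample size. Otter's constant is known as a barrier for low-degree tests of graph correlation. Here it is a threshold for learners and classifiers of unlimited computational power.

## 1 Introduction

An accurate model sometimes has to retain details of its training set that say nothing about the population. Brown et al. (2021) made this precise through the *excess memorization* $I(M;X_{1:n}\mid\theta)$. This is the information that a model $M$ holds about its $n$ examples once the population parameter $\theta$ is known. They showed that it must be large when many clusters are each represented by a single example.

Feldman, Kornowski and Lyu (2025), henceforth FKL, studied how this requirement weakens as a cluster receives more examples. For the task of recognizing new members of a cluster, they proved a general lower bound of order
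$$
\frac{1-\tau_n}{\rho_n}.\tag{1}
$$
Here $\tau_n$ is an SDPI coefficient between the parameter and the dataset, and $\rho_n$ is one between a test point and the dataset. In their Gaussian, Boolean and sparse Boolean problems, simple algorithms match the SDPI bounds up to logarithmic factors.

These results suggest that memorization is governed by the strongest correlation between training and test features. It is large when all correlations are weak, and it falls gradually as more data strengthens them. We ask how far this picture extends. Can memorization be large when some features are strongly correlated, so that (1) is a constant? Can a constant-factor change in the correlation change memorization by a polynomial factor? Both happen in a standard model of random graphs.

### 1.1 Our Contribution

**Problem setting.** We use the setting of FKL without change. A learner sees $n$ examples from a cluster $\mathcal P_\theta$, where $\theta$ has a known prior. It must distinguish a new member of this cluster from a member of an independent cluster. We write $\mathrm{mem}_n(\mathbf P,\alpha)$ for the least excess memorization compatible with error $\alpha$.

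**Low-degree bounds imply memorization (Theorem 3.2 and Lemma 3.3).** A single well-correlated feature makes $\rho_n$ constant, although one such feature does not give small error. We replace the test/train SDPI by a decomposition of the dependence between test point and dataset. One part may contain strong correlations, but has bounded total mass. The other part has operator norm at most $\mathrm e^{-D}$. Small error then forces memorization $\Omega((1-\tau_n)D)$. For problems with a symmetry, such a decomposition comes from counting invariant polynomials of low degree.

**The SDPI bound can lose a factor of the dimension (Theorem 4.1).** As a first application, we consider Boolean clustering on $\{\pm1\}^d$ with every example masked by a random codeword. Learning from one example requires $\Theta(d)$ memorization, while (1) is $O(1)$.

**A phase transition for unlabeled graphs (Theorem 4.2).** This is our main result. The parameter is a random graph on $N$ vertices with average degree $\Delta$. An example keeps each edge with probability $s$ and relabels the vertices at random. Put
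$$
r_n=s\big(1-(1-s)^n\big).
$$
For fixed $s$ and $n$, sufficiently small constant $\alpha$, and $\Delta$ between a large constant and $\mathrm e^{\sqrt{\log N}}$, we prove
$$
\mathrm{mem}_n(\mathbf P,\alpha)=
\begin{cases}
N^{\Theta(1/\log\Delta)}&\text{if } r_n<\rho_\star,\\
O(1)&\text{if } r_n>\rho_\star.
\end{cases}
$$
The bound (1) is $O(1)$ throughout, even with approximate SDPIs.

For instance, $s=1/2$ gives $r_1=1/4$ and $r_2=3/8$. At large constant degree, a learner with one example must memorize $N^{\Omega(1)}$ bits, and a learner with two needs $O(1)$. The second example does not reveal the parameter, since about a quarter of its edges remain unseen.

At constant degree the training graphs cannot be aligned exactly. Our upper bound therefore estimates tree counts in their hidden union to within a small multiple of $\sqrt N$, while allowing a linear number of misplaced vertices (Lemma C.2).

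### 1.2 From labeled to unlabeled examples

Suppose the vertex labels were visible. A learner could store a constant number of training edges and check whether any of them appears in the test graph. This works for every fixed $s$.

Without labels, the model needs features that survive relabeling. In a sparse graph the natural ones are counts of small trees. The centered count of a tree with $K$ edges, taken in the union of the training graphs, has squared correlation about $r_n^K$ with its value on a test graph. There are about $\rho_\star^{-K}$ such trees.

If $r_n>\rho_\star$, a bounded number of counts carries as much signal as we wish. If $r_n<\rho_\star$, all trees together carry a bounded signal. The learner can then turn to paths whose length is comparable to the typical distance $\log N/\log\Delta$. Such paths rarely survive subsampling, so many must be stored. Our lower bound shows that no other representation does better, except in the constant in the exponent.

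### 1.3 Related Work

The closest work is FKL, from which we take the setting, the use of a dominating variable, and the data generation SDPI. Feldman, Lyu and Talwar (2026) extend that approach to estimation problems, using an SDPI whose coefficient is close to one. For labeled data, SDPIs also give the communication cost of estimating a correlation (Hadar et al., 2019). Our passage from an operator norm to an information bound is in the spirit of the discrepancy bound of Braverman and Weinstein (2012).

For $n=1$, our graph problem is the correlation testing problem studied by Wu, Xu and Yu (2020). Mao, Wu, Xu and Yu (2021) introduced the tree-counting test and proved that it succeeds above Otter's threshold. Our classifier in that regime is a rounded version of their test. The same constant governs correlation detection in random trees (Ganassali, Massoulié and Semerjian, 2022), including with unequal subsampling rates (Maier and Massoulié, 2025). Our classifier below the threshold draws on the rare subgraphs of Barak et al. (2019) and the seeds and large neighborhoods of Mossel and Xu (2019).

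Ding, Du and Li (2023) proved low-degree lower bounds below the threshold, up to degree $\exp(o(\min\{\log N/\log\Delta,\sqrt{\log N}\}))$. Chen, Ding, Gong and Li (2024) reached degree $N^{o(1)}$ for constant $\Delta$. Appendix B uses the device of Ding, Du and Li of deleting monomials that contain a dense subgraph. We prove the estimate in full because we need it in a different form and up to degree $N^{\Omega(1/\log\Delta)}$. Other rigorous consequences of low-degree bounds appear in Hsieh et al. (2026). These works do not bound the information retained by an unrestricted learner.

## 2 Formal Problem Setting

**Notation.** Logarithms are natural. A graph on $[N]$ is identified with its edge set $H$. It has $|H|$ edges and $v(H)$ non-isolated vertices. A bold letter $\mathbf H$ denotes an isomorphism class of such graphs, $|\mathbf H|$ its number of edges, and $\#\mathbf H$ its number of members.

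**Formal setting.** A problem is a family $\mathbf P=(\mathcal P_\theta)_{\theta\sim\Psi}$, with null distribution $\mathcal P_0=\mathbb E_\theta\mathcal P_\theta$. A randomized learner maps $X_{1:n}\sim\mathcal P_\theta^n$ to a model $M$, which determines a $\{0,1\}$-valued classifier $h_M$. Let $X\sim\mathcal P_\theta$ be a fresh example and let $X'\sim\mathcal P_0$ be independent of everything else. The error is
$$
\tfrac12\Pr[h_M(X)=0]+\tfrac12\Pr[h_M(X')=1].
$$
We define $\mathrm{mem}_n(\mathbf P,\alpha)$ as the infimum of $I(M;X_{1:n}\mid\theta)$ over learners with error at most $\alpha$. It is nonincreasing in $n$, since examples can be discarded. The memorization of a learner is at most the logarithm of its number of possible outputs.

A pair $(A,B)$ satisfies the $\tau$-SDPI if $I(M;A)\le\tau I(M;B)$ for every Markov chain $A\to B\to M$.

We use four standard results.

**Fact 2.1** (Polyanskiy and Wu, 2024, Chapter 33). Two uniform signs with correlation $\sqrt\tau$ satisfy the $\tau$-SDPI. If a pair satisfies the $\tau$-SDPI, then so does any number of independent copies of it.

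**Fact 2.2** (Diaconis and Saloff-Coste, 1996). Under the Bernoulli distribution with parameter $q<1/2$, every $f\ge0$ satisfies
$$
\mathrm{Ent}(f):=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\ \le\ \frac{\log((1-q)/q)}{1-2q}\,\mathrm{Var}(\sqrt f).
$$

**Fact 2.3** (Efron–Stein; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $R$ be a square-integrable function of independent variables. Let $R^i$ be its value after resampling the $i$th variable, and let $R_i$ be any function of the other variables. Then
$$
\mathrm{Var}(R)\le\sum_i\mathbb E(R^i-R)_+^2\le\sum_i\mathbb E(R-R_i)^2 .
$$

**Fact 2.4** (Otter, 1948). The number $t_K$ of unlabeled trees with $K$ edges satisfies $t_K^{1/K}\to1/\rho_\star$, where $\rho_\star=0.3383\ldots$

## 3 General Framework: Low-Degree Bounds and Memorization

Let $Z$ and $X$ be random variables on finite sets, with marginals $\mu$ and $\nu$. Put $\mathsf Tf(x)=\mathbb E[f(Z)\mid X=x]$. For a kernel $\kappa(z,x)$, write $\kappa f(x)=\mathbb E_{z\sim\mu}[\kappa(z,x)f(z)]$.

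**Definition 3.1.** For $D>0$, the pair $(Z,X)$ has a *$(D,\Lambda,\delta)$-split* if there are a kernel $\kappa$ and a set $G$ with $\mu(G)\ge1-\delta$ such that:

1. $\mathbb E_{(z,x)\sim\mu\otimes\nu}[\mathbf 1_G(z)\,\kappa(z,x)^2]\le\Lambda$.
2. $\|\mathsf Tf-\mathbb E_\mu f-\kappa f\|_{L^2(\nu)}\le\mathrm e^{-D}\|f\|_{L^2(\mu)}$ for every $f$.

### 3.1 Splits imply Memorization

**Theorem 3.2.** Let $X$ be a fresh positive example, and suppose that $X\to\theta\to Z\to X_{1:n}$ is a Markov chain. Assume:

1. (Data generation SDPI) $(\theta,Z)$ satisfies the $\tau$-SDPI.
2. (Test/train split) $(Z,X)$ has a $(D,\Lambda,\delta)$-split.

Then for every $\alpha<1/2$,
$$
\mathrm{mem}_n(\mathbf P,\alpha)\ \ge\ (1-\tau)\Big[D\big(1-2\alpha-\sqrt{2\alpha\Lambda}-\delta-\mathrm e^{-D/2}\big)-1\Big].
$$

*Proof.* Fix a learner with error at most $\alpha$. Let $p_1$ and $p_0$ be its acceptance probabilities on positive and null examples. Then $p_1-p_0\ge1-2\alpha$ and $p_0\le2\alpha$.

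Let $f_m$ be the density of $Z$ given $M=m$ with respect to $\mu$. The density of $X$ given $M=m$ with respect to $\nu=\mathcal P_0$ is $\mathsf Tf_m$. Hence $p_1=\mathbb E\langle h_M,\mathsf Tf_M\rangle_\nu$.

Write $\mathcal I=I(M;Z)=\mathbb E\log f_M(Z)$. Since $u\log(1/u)\le1$, the negative part of $\log f_M(Z)$ has mean at most one. Markov's inequality gives $\Pr[f_M(Z)>\mathrm e^D]\le(\mathcal I+1)/D$. Set
$$
g_m=f_m\,\mathbf 1_G\,\mathbf 1\{f_m\le\mathrm e^D\}.
$$
The operator $\mathsf T$ preserves nonnegativity and means, so
$$
p_1\le\delta+\frac{\mathcal I+1}{D}+\mathbb E\langle h_M,\mathsf Tg_M\rangle_\nu .
$$

We bound the three parts of $\mathsf Tg_M$ given by the split. The constant part contributes at most $p_0$, because $\mathbb E_\mu g_m\le1$. The remainder in condition 2 contributes at most $\mathrm e^{-D/2}$, because $\|g_m\|^2\le\mathrm e^D$. For the kernel part, Cauchy–Schwarz gives
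$$
(\kappa g_m)(x)^2\le\mathbb E_{z\sim\mu}\big[f_m(z)\mathbf 1_G(z)\kappa(z,x)^2\big].
$$
Since $\mathbb Ef_M(z)=1$ for each $z$, we get $\mathbb E\|\kappa g_M\|^2\le\Lambda$. This part therefore contributes at most $\sqrt{p_0\Lambda}$. Altogether,
$$
1-2\alpha\le\delta+\frac{\mathcal I+1}{D}+\sqrt{2\alpha\Lambda}+\mathrm e^{-D/2}.
$$
Finally, as in FKL,
$$
I(M;X_{1:n}\mid\theta)\ge I(M;Z\mid\theta)=\mathcal I-I(M;\theta)\ge(1-\tau)\mathcal I.\qquad\blacksquare
$$

### 3.2 Proving Splits via Invariant Polynomials

Let $(Z_i,Y_i)_{i\le d}$ be i.i.d. pairs of two-valued variables with correlation $\sqrt\rho\in(0,1)$. For $H\subseteq[d]$, let $\chi_H(Z)$ be the product over $i\in H$ of $Z_i$ standardized to mean zero and variance one. Define $\chi'_H(Y)$ in the same way.

Let $\Gamma$ be a group of coordinate permutations or, when $Y$ is uniform on $\{\pm1\}^d$, a group of sign changes. The test point is $X=gY$, where $g\in\Gamma$ is uniform and independent of $(Z,Y)$.

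Choose an orthonormal basis $(\phi'_a)$ of the $\Gamma$-invariant functions, with each $\phi'_a$ a combination of the $\chi'_H$ of a single degree $|H|=|a|$. Let $\phi_a$ be the same combination of the $\chi_H$.

**Lemma 3.3.** For every integer $k\ge1$ and every set $G$, the pair $(Z,X)$ has a $(D,\Lambda,\delta)$-split with
$$
D=\frac k2\log\frac1\rho,\qquad
\Lambda=\sum_{1\le|a|\le k}\rho^{|a|}\,\mathbb E[\mathbf 1_G(Z)\phi_a(Z)^2],\qquad
\delta=\Pr[Z\notin G].
$$

*Proof.* The variables $X$ and $Y$ have the same law, and $\mathsf Tf$ is invariant. Since $\mathbb E[\chi'_H(Y)\mid Z]=\rho^{|H|/2}\chi_H(Z)$,
$$
\langle\mathsf Tf,\phi'_a\rangle_\nu=\mathbb E[f(Z)\phi'_a(Y)]=\rho^{|a|/2}\langle f,\phi_a\rangle_\mu.\tag{2}
$$
Take $\kappa(z,x)=\sum_{1\le|a|\le k}\rho^{|a|/2}\phi_a(z)\phi'_a(x)$. Condition 1 follows from orthonormality of the $\phi'_a$. The squared norm in condition 2 is $\sum_{|a|>k}\rho^{|a|}\langle f,\phi_a\rangle^2$, which is at most $\rho^k\|f\|^2$ by Bessel's inequality. $\blacksquare$

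## 4 Applications

Both problems in this section can be learned from one example with vanishing error.

### 4.1 Masked Boolean Clustering

Let $\Gamma$ be a subgroup of $\{\pm1\}^d$ under coordinatewise multiplication. In the problem $\mathbf P_\Gamma$, the parameter $\theta$ is uniform on $\{\pm1\}^d$. An example flips each coordinate of $\theta$ with probability $1/4$ and then multiplies by a uniform element of $\Gamma$.

**Theorem 4.1.** For all large $d$ there is a subgroup $\Gamma$ for which the following hold:

- One example suffices for error $o(1)$.
- For every fixed $\alpha\in(0,1/2)$, $\mathrm{mem}_1(\mathbf P_\Gamma,\alpha)=\Theta(d)$.
- If $(X,X_1)$ satisfies the $\rho$-SDPI, then $\rho\ge1/30$.

*Proof.* Generate $\Gamma$ by $b=\lfloor d/200\rfloor$ uniform vectors. A given nonconstant character is invariant with probability $2^{-b}$. By a union bound, for a small absolute constant $c>0$, some $\Gamma$ has no invariant character of degree between $1$ and $k=\lfloor cd\rfloor$. Fix such a group.

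For the first item, accept $x$ if $\langle gX_1,x\rangle\ge d/8$ for some $g\in\Gamma$. On a positive example, the correct $g$ gives mean $d/4$. By Hoeffding's inequality, both error probabilities are at most $2^b\mathrm e^{-d/128}=o(1)$. This learner memorizes at most $d\log2$.

For the lower bound, let $Z$ be the training example before masking. Fact 2.1 gives $\tau=1/4$. Lemma 3.3 gives a split with $D=\Omega(d)$ and $\Lambda=\delta=0$. Now apply Theorem 3.2.

For the last item, the coordinatewise product of $X$ and $X_1$ is an element of $\Gamma$ times a vector of independent signs of mean $1/4$. Each such sign has entropy at most $\log2-1/32$. Hence $I(X;X_1)\ge d/32-b\log2\ge(d\log2)/30$. Take $M=X_1$ in the definition of an SDPI. $\blacksquare$

### 4.2 Clustering of Unlabeled Graphs

Let $p=\Delta/N$. In the problem $\mathbf P_{\rm gr}$, the parameter $\theta$ is an Erdős–Rényi graph $\mathcal G(N,p)$. An example keeps each edge of $\theta$ independently with probability $s$ and then applies a uniform permutation to the vertices. The null distribution is $\mathcal G(N,ps)$. Put
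$$
s_n=1-(1-s)^n,\qquad r_n=s\,s_n,\qquad L=\frac{\log N}{\log\Delta}.
$$

**Theorem 4.2.** Fix $s\in(0,1)$. Each item below holds whenever $N\ge N_0$ and $\Delta_0\le\Delta\le\mathrm e^{\sqrt{\log N}}$. The constants $N_0$ and $\Delta_0$ depend only on $s$ and the quantities fixed in that item.

1. There is a learner that uses one example, has error $o(1)$ as $N\to\infty$, and memorizes at most $(4/s)^{4L}$.
2. Fix $r\in(0,\rho_\star)$. There is $\alpha_0=\alpha_0(r)>0$ such that, for every $n$ with $r_n\le r$,
$$
\mathrm{mem}_n(\mathbf P_{\rm gr},\alpha_0)\ \ge\ (1-s)^n\,(\rho_\star/r)^{L/100}.
$$
3. Fix $n$ with $r_n>\rho_\star$, and fix $\alpha>0$. Then $\mathrm{mem}_n(\mathbf P_{\rm gr},\alpha)\le C(s,n,\alpha)$.
4. For every $n$, if $(X,X_{1:n})$ satisfies the $\rho$-SDPI, then $\rho\ge c(s)>0$.

**Corollary 4.3.** For every $n_0\ge1$ there are positive constants $s,\Delta,\alpha,c$ such that, as $N\to\infty$, the problem $\mathbf P_{\rm gr}$ is learnable from one example with error $o(1)$, and
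$$
\mathrm{mem}_n(\mathbf P_{\rm gr},\alpha)\ge N^c\ \text{ for } n\le n_0,
\qquad
\mathrm{mem}_n(\mathbf P_{\rm gr},\alpha)=O(1)\ \text{ for } n>n_0 .
$$

*Proof.* The quantity $r_n$ increases continuously from $0$ to $1$ with $s$, and is strictly increasing in $n$. So we can choose $s$ with $r_{n_0}<\rho_\star<r_{n_0+1}$. Take $\alpha=\alpha_0(r_{n_0})$ and then take $\Delta$ large enough for items 1–3. $\blacksquare$

We outline items 1–3 here and prove them in Appendices A–C.

*Proof sketch of items 1–3.* For item 1, the learner fixes $\mathrm e^{O(L)}$ vertices and records which pairs are joined by a path of a prescribed length, slightly less than $L$. A positive example contains the surviving part of this pattern. A null example contains no comparably large part of it under any labeling.

For item 2, the variable $Z$ is the union of the training graphs before relabeling. Invariant polynomials are indexed by unlabeled graphs, and there are far too many of these to use Lemma 3.3 directly. However, all small subgraphs of a typical $Z$ are nearly forests. On this event the sum defining $\Lambda$ is controlled by a sum over near-forests, which converges when $r_n<\rho_\star$.

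For item 3, the model consists of finitely many rounded tree counts of $Z$. To estimate a count, the learner minimizes the size of the union over all alignments. It then repeats the minimization with a small multiple of the count added to the objective. The difference of the two optimal values is stable under changes to single edges, even if the optimal alignment is not.

*Proof of item 4.* Let $M$ indicate whether $X_1$ has more edges than expected. By the central limit theorem, the standardized edge counts of $X_1$ and $X$ converge to a Gaussian pair with correlation $s$. Hence $I(M;X)\ge c(s)>0$ for large $N$, whereas $I(M;X_{1:n})\le\log2$. $\blacksquare$

**Remark 4.4.** Approximate SDPIs do not close the gap. By Proposition 3.5 of FKL, applied to the same one-bit model, a $(\rho,\delta)$-SDPI in their sense requires $c(s)\le\rho\log2+8\delta\log(2/\delta)$. So $\rho$ or $\delta$ is bounded below by a constant. In the first case their Theorem 3.7 gives $O(1)$ for fixed $\alpha$. In the second case it gives a positive bound only for model classes of bounded size.

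**Remark 4.5.** Item 2 cannot hold for every $\alpha_0<1/2$, since this one-bit model already has a constant advantage over guessing.

## 5 Discussion

In the problems of FKL, the strongest correlation is shared by many features, so its strength determines the cost of accuracy. A symmetry can leave only a few strongly correlated features. The cost then depends on whether these features together carry enough signal. Additional examples can move a problem across that boundary, and memorization then drops abruptly.

Several questions remain open. Items 1 and 2 of Theorem 4.2 determine the exponent only up to a constant factor, which deteriorates as $r_n$ approaches $\rho_\star$. We do not know whether the true exponent tends to zero there. We have also not treated the critical case $r_n=\rho_\star$ or small average degree. Finally, the classifier in item 1 and the learner in item 3 use exhaustive search, and we do not determine what efficient algorithms can achieve.

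## Appendix A. Proof of the One-Example Upper Bound

Throughout the appendices, the assumption on $\Delta$ gives $\log\Delta\le\sqrt{\log N}\le L$. In particular $L\to\infty$. This appendix proves item 1 of Theorem 4.2.

### A.1 The algorithm

Put $\beta=s^2\Delta$. Let $\ell$ be the largest integer with
$$
4\mathrm e\,(2\Delta)^\ell\le N\mathrm e^{-L}.\tag{3}
$$
For $\Delta\ge8$ and large $N$, we have $L/4\le\ell\le L$. Set
$$
m=\lceil20N\beta^{-\ell}\log\Delta\rceil,\qquad u=m\beta^\ell/N\in[20\log\Delta,\,21\log\Delta].
$$
By (3) and the maximality of $\ell$,
$$
\mathrm e^L\le N\beta^{-\ell}\le8\mathrm e\Delta\,\mathrm e^L(2/s^2)^L .
$$
Since $\Delta\le\mathrm e^L$ and $2\mathrm e^2<16$, for large $N$ and $\Delta\ge(4/s)^4$ we get
$$
\mathrm e^L\le m\le(4/s)^{2L}\le\sqrt N .
$$

Call the vertices $1,\dots,m$ *seeds*. A *link* is a path with $\ell$ edges whose endpoints are seeds and whose other vertices are not. The expected number of links in $\mathcal G(N,\beta/N)$ is
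$$
\lambda=(1-o(1))\,mu/2\ \ge\ 8m\log\Delta .
$$
Put $R=\lceil\lambda/4\rceil$.

The model is the set $W$ of pairs of seeds joined by a link in $X_1$. Its memorization is at most $m^2\le(4/s)^{4L}$.

The classifier accepts a graph if there are an injection $\iota:[m]\to[N]$ and $R$ distinct pairs in $W$ whose images under $\iota$ are joined in that graph by edge-disjoint paths with $\ell$ edges.

### A.2 Null examples

The expected number of links in $X_1$ is $\lambda s^{-\ell}$. So $|W|\le\lambda(2/s)^\ell$ except with probability $2^{-\ell}$. Given such a $W$, a union bound shows that a null example is accepted with probability at most
$$
N^m\binom{|W|}{R}\big(N^{\ell-1}(ps)^\ell\big)^R
\le N^m\Big(\frac{4\mathrm e(2\Delta)^\ell}{N}\Big)^R
\le N^m\mathrm e^{-LR}\le N^{-m}.
$$

### A.3 Positive examples

Let $F$ be the graph of edges kept in both $X_1$ and the test example, written in the labeling of $X_1$. Then $F\sim\mathcal G(N,\beta/N)$. Say that two distinct links *conflict* if they share an edge or share both endpoints. The classifier accepts whenever $F$ contains $R$ pairwise non-conflicting links.

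Fix a link $P$. Given $P\subseteq F$, the expected number of links in $F$ that conflict with it is
$$
\xi=\sum_{Q\text{ conflicts with }P}(\beta/N)^{|Q\setminus P|}.
$$
We claim that $\xi\le1/2$.

The common vertices and common edges of $P$ and $Q$ form $c\ge1$ paths, some possibly single vertices. Let $i$ be the number of common edges and $x\in\{0,1,2\}$ the number of common seeds. Each of the $c$ paths is specified by its position in $P$, its position in $Q$, its length and its direction. So there are at most $E^c$ intersection patterns, where $E=2(\ell+1)^3$. There are $i+c$ common vertices, so one pattern contributes at most
$$
m^{2-x}N^{\ell-1-(i+c-x)}(\beta/N)^{\ell-i}=u\,\beta^{-i}m^{1-x}N^{x-c}.
$$
Using $u=O(L)$ and $E=O(L^3)$, we have four cases.

- If $x=0$, the total is $O(umE/N)=o(1)$.
- If $x=2$, then $c\ge2$ because $Q\ne P$. The total is $O(uE^2/m)=o(1)$.
- If $x=1$ and $c\ge2$, the total is $O(uE^2/N)=o(1)$.
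- If $x=c=1$, the intersection consists of $i\ge1$ edges at one end of $P$. The total is at most $2u/(\beta-1)$, which is at most $1/4$ for large $\Delta$.

This proves the claim.

Let $\Xi$ be the largest number of pairwise non-conflicting links in $F$. Counting only the links that have no conflict in $F$ gives $\mathbb E\Xi\ge\lambda(1-\xi)\ge\lambda/2$.

Deleting an edge lowers $\Xi$ by at most one, and does so only if the edge belongs to a fixed maximum family. Fact 2.3 therefore gives $\mathrm{Var}(\Xi)\le\ell\,\mathbb E\Xi$. By Chebyshev's inequality, $\Pr[\Xi<\lambda/4]\le8\ell/\lambda=o(1)$. $\blacksquare$

## Appendix B. Proof of the Lower Bound below the Threshold

This appendix proves item 2 of Theorem 4.2. We assume $\Delta\ge\max\{8,s^{-2}\}$.

### B.1 The dominating variable and the data generation SDPI

Let $Y_1,\dots,Y_n$ and $Y$ be the training graphs and the test graph before relabeling. Put $Z=Y_1\cup\dots\cup Y_n$. Then $Z\sim\mathcal G(N,q)$, where $q=ps_n\in[1/N,1/4]$.

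Given $Z$ and $\theta$, the indicators $(Y_{1,e},\dots,Y_{n,e})$ vanish if $e\notin Z$. If $e\in Z$, they are Bernoulli($s$) variables conditioned on not all vanishing. This law does not involve $\theta$, so $X\to\theta\to Z\to X_{1:n}$ is a Markov chain.

The squared correlation of $Z_e$ and $Y_e$ is
$$
\rho=\frac{r_n(1-p)^2}{(1-ps)(1-ps_n)}\le r_n,\tag{4}
$$
and it tends to $r_n$. The squared correlation of $\theta_e$ and $Z_e$ is $s_n(1-p)/(1-q)\le s_n$.

**Lemma B.1.** The pair $(\theta,Z)$ satisfies the $\tau$-SDPI with $1-\tau=(1-s)^n/(2\log N)$.

*Proof.* On any probability space, $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$. Indeed, if $\mathbb Ef=1$, then $f\log f\ge2f-2\sqrt f$ gives $\mathrm{Ent}(f)\ge2-2\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$.

Let $f\ge0$ be a function of $Z_e$. Since $\sqrt f$ is affine in $Z_e$, Fact 2.2 gives
$$
\mathbb E\,\mathrm{Ent}(f\mid\theta_e)\ge\mathbb E\,\mathrm{Var}(\sqrt f\mid\theta_e)\ge(1-s_n)\mathrm{Var}(\sqrt f)\ge\frac{1-s_n}{2\log N}\mathrm{Ent}(f).
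$$
For a chain $\theta_e\to Z_e\to M$, apply this to the density of $Z_e$ given $M$ and average over $M$. The result is $I(M;Z_e)-I(M;\theta_e)\ge(1-\tau)I(M;Z_e)$. Fact 2.1 extends it to all edges. $\blacksquare$

### B.2 Counting dense extensions

Set
$$
\gamma=16/L\le1,\qquad k=\big\lfloor\tfrac12(\rho_\star/r)^{L/64}\big\rfloor .
$$
We have $\Delta\ge8$, and $\Delta\ge\rho_\star/r$ because $r\ge r_n\ge s^2$. Hence
$$
(8\Delta)^{2/\gamma}\le N^{1/4},\qquad(2k)^{15}\le N^{1/4},\qquad r(2k)^{2\gamma}\le\sqrt{r\rho_\star}.\tag{5}
$$

Call a graph $H$ *dense* if $|H|>(1+\gamma)v(H)$, and *sparse* if it has no dense subgraph. A *core* is a dense graph with no proper dense subgraph. A core is connected, since otherwise one of its components would be dense. It has minimum degree at least two, since deleting a pendant edge preserves density.

For $J\subsetneq H$ with $|H|\le k$, call $(H,J)$ a *dense extension* if every edge of $H\setminus J$ lies in a core contained in $H$. Its *type* is $(b,j)$, where $b=|H\setminus J|$ and $b-j=v(H)-v(J)$.

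**Lemma B.2.** Every dense extension satisfies $j\ge1$ and $b\le2j/\gamma$. Moreover, for each type $(b,j)$:

- A given $H$ admits at most $(2k)^{6j}$ choices of $J$.
- A given $J$ admits at most $N^{b-j}(2k)^{9j}$ choices of $H$.

*Proof.* Build $H$ from $J$ by adding cores one at a time, each containing a new edge. When a core is added, the part of it already present is a proper subgraph, so it is not dense. The step therefore adds more than $1+\gamma$ times as many edges as vertices. Summing gives $b>(1+\gamma)(b-j)$, and the first claim follows.

Call a vertex of $H$ *new* if it is not a vertex of $J$. Every new vertex has degree at least two in $H$. Call it *inner* if its degree is exactly two. No cycle consists only of inner vertices: it would be a component of $H$, and a cycle contains no core.

Thus $H\setminus J$ decomposes into *threads*. These are paths, possibly closed, whose internal vertices are inner and whose endpoints are not. Suppose there are $h$ threads and $w$ new vertices that are not inner. Each thread has one more edge than it has inner vertices, so $j=h-w$. Counting thread ends gives $3w\le2h$. Hence $h\le3j$ and $w\le2j$.

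Given $H$, a thread is determined by its oriented first edge and its length. So there are at most $(2k^2+1)^{3j}\le(2k)^{6j}$ choices of $J$.

Given $J$, first choose $w$, which determines $h$. Then list the $b-j$ new vertices, with the non-inner ones first and the inner ones in thread order. Finally choose the two endpoints and the length of each thread. This gives at most $(2j+1)N^{b-j}(4k^3)^{3j}\le N^{b-j}(2k)^{9j}$ choices of $H$. $\blacksquare$

Since $q\le\Delta/N$, (5) gives
$$
\varepsilon:=\sum_{j\ge1}\ \sum_{1\le b\le2j/\gamma}(8q)^bN^{b-j}(2k)^{15j}\le2\sum_{j\ge1}N^{-j/2}=o(1).\tag{6}
$$

Let $G$ be the set of graphs that have no dense subgraph with at most $k$ edges. Every core with at most $k$ edges is a dense extension of the empty graph. By Lemma B.2 and a union bound, $\Pr[Z\notin G]\le\varepsilon$.

### B.3 The low-degree bound

For the group of vertex permutations, the functions in Lemma 3.3 are
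$$
\phi_{\mathbf H}=(\#\mathbf H)^{-1/2}\sum_{H\in\mathbf H}\chi_H .
$$

**Lemma B.3.** There is a constant $\Lambda(r)$ such that, for large $N$,
$$
\sum_{|\mathbf H|\le k}r^{|\mathbf H|}\,\mathbb E[\mathbf 1_G(Z)\phi_{\mathbf H}(Z)^2]\le\Lambda(r).
$$

*Proof.* **Deleting dense monomials.** Put $\sigma=\sqrt{q(1-q)}$ and $z^F=\prod_{e\in F}z_e$. For $|H|\le k$, define
$$
\tilde\chi_H(z)=\sigma^{-|H|}\sum_{F\subseteq H,\ F\text{ sparse}}(-q)^{|H\setminus F|}z^F .
$$
The monomials omitted from $\chi_H$ vanish on $G$, so $\tilde\chi_H=\chi_H$ there. Substituting $z_e=q+\sigma\chi_e$ gives $\tilde\chi_H=\sum_{J\subseteq H}c(H,J)\chi_J$, where
$$
c(H,J)=(q/\sigma)^{|H\setminus J|}\sum_{J\subseteq F\subseteq H,\ F\text{ sparse}}(-1)^{|H\setminus F|}.
$$
Set $c(H,J)=0$ if $J\not\subseteq H$. These coefficients have three properties.

- $c(H,J)=0$ unless $J$ is sparse.
- $c(H,J)^2\le(8q)^{|H\setminus J|}$.
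- If $J\ne H$, then $c(H,J)=0$ unless $(H,J)$ is a dense extension.

For the last property, suppose an edge of $H\setminus J$ lies in no core of $H$. Toggling it in $F$ preserves sparsity and reverses the sign, so the sum cancels.

**Symmetrizing.** Define $\tilde\phi_{\mathbf H}$ from the $\tilde\chi_H$ as $\phi_{\mathbf H}$ is defined from the $\chi_H$. Then $\mathbb E[\mathbf 1_G\phi_{\mathbf H}^2]\le\mathbb E\tilde\phi_{\mathbf H}^2$. For representatives $H_0\in\mathbf H$ and $J_0\in\mathbf J$, put
$$
A_{\mathbf H\mathbf J}=\sum_{H\in\mathbf H}|c(H,J_0)|,\qquad
B_{\mathbf H\mathbf J}=\sum_{J\in\mathbf J}|c(H_0,J)|.
$$
Double counting gives $\#\mathbf J\cdot A_{\mathbf H\mathbf J}=\#\mathbf H\cdot B_{\mathbf H\mathbf J}$. By orthonormality of the $\chi_J$,
$$
\mathbb E\tilde\phi_{\mathbf H}^2\le\sum_{\mathbf J}\frac{\#\mathbf J}{\#\mathbf H}A_{\mathbf H\mathbf J}^2=\sum_{\mathbf J}A_{\mathbf H\mathbf J}B_{\mathbf H\mathbf J}.
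$$

Fix a sparse class $\mathbf J$. The term $\mathbf H=\mathbf J$ equals one. For the classes $\mathbf H$ that give type $(b,j)$, Lemma B.2 shows that
$$
B_{\mathbf H\mathbf J}\le(8q)^{b/2}(2k)^{6j},\qquad
\sum_{\mathbf H}A_{\mathbf H\mathbf J}\le(8q)^{b/2}N^{b-j}(2k)^{9j}.
$$
By (6), summing over all types gives $\sum_{\mathbf H}A_{\mathbf H\mathbf J}B_{\mathbf H\mathbf J}\le1+\varepsilon$. Every nonzero term has $r^{|\mathbf H|}\le r^{|\mathbf J|}$. So the sum in the lemma is at most
$$
(1+\varepsilon)\sum_{\mathbf J\text{ sparse},\ |\mathbf J|\le k}r^{|\mathbf J|}.\tag{7}
$$

**Summing over sparse graphs.** An unlabeled graph is a multiset of connected ones. Hence the sum in (7) is at most
$$
\prod_{\mathbf C}\big(1-r^{|\mathbf C|}\big)^{-1}\le\exp\Big(\frac1{1-r}\sum_{\mathbf C}r^{|\mathbf C|}\Big),
$$
where $\mathbf C$ ranges over connected sparse classes with between $1$ and $k$ edges.

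Such a graph on $v\le2k$ vertices is a spanning tree plus at most $1+\gamma v$ edges. There are therefore at most $t_{v-1}v^{2(1+\gamma v)}\le t_{v-1}v^2(2k)^{2\gamma v}$ such classes. By (5),
$$
\sum_{\mathbf C}r^{|\mathbf C|}\le\frac1r\sum_{v\ge2}t_{v-1}\,v^2\,(r\rho_\star)^{v/2}.
$$
This series depends only on $r$. It converges by Fact 2.4, since $\sqrt{r\rho_\star}<\rho_\star$. $\blacksquare$

### B.4 Conclusion

By (4), $\rho\le r<1/\mathrm e$. Lemmas 3.3 and B.3 therefore give a split with $D\ge k/2$, $\Lambda\le\Lambda(r)$ and $\delta=o(1)$. Choose $\alpha_0>0$ with $2\alpha_0+\sqrt{2\alpha_0\Lambda(r)}\le1/4$. For large $N$, Theorem 3.2 and Lemma B.1 give
$$
\mathrm{mem}_n(\mathbf P_{\rm gr},\alpha_0)\ge\frac{(1-s)^n}{2\log N}\Big(\frac k4-1\Big)\ge(1-s)^n(\rho_\star/r)^{L/100}.
$$
The last step uses $L\ge\sqrt{\log N}$. No threshold on $N$ in this appendix depends on $n$. $\blacksquare$

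## Appendix C. Proof of the Upper Bound above the Threshold

This appendix proves item 3 of Theorem 4.2. We keep the notation $Y_i,Z,q,\sigma,\rho,\phi_{\mathbf H}$ from Appendix B. The functions $\phi'_{\mathbf H}$ are defined in the same way at edge density $ps$. Write $\mathrm{cop}_{\mathbf T}(U)$ for the number of copies of $\mathbf T$ in a graph $U$.

### C.1 Tree counts

**Lemma C.1.** Fix $K\ge1$, and let $\mathbf T,\mathbf T'$ be trees with $K$ edges. The error terms below are in $L^2$, as $N\to\infty$.

(a) With $\delta=\mathbf 1\{\mathbf T=\mathbf T'\}$,
$$
\phi_{\mathbf T}\phi_{\mathbf T'}=\delta+\sqrt{1+\delta}\;\phi_{\mathbf T\sqcup\mathbf T'}+o(1).
$$
The same holds for $\phi'$.

(b) There are coefficients $|a_{\mathbf T\mathbf J}|\le\Delta^{C(K)}$, indexed by the trees $\mathbf J$ with between $1$ and $K$ edges, such that
$$
\phi_{\mathbf T}(Z)=N^{-1/2}\sum_{\mathbf J}a_{\mathbf T\mathbf J}\big(\mathrm{cop}_{\mathbf J}(Z)-\mathbb E\,\mathrm{cop}_{\mathbf J}(Z)\big)+o(1).
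$$

*Proof.* (a) We have $\chi_e^2=1+\zeta\chi_e$, where $\zeta=(1-2q)/\sigma\in[0,\sqrt N]$. Hence, for $H\in\mathbf T$ and $H'\in\mathbf T'$,
$$
\chi_H\chi_{H'}=\sum_{B\subseteq H\cap H'}\zeta^{|B|}\chi_J,\qquad J=(H\triangle H')\cup B .
$$
The triples $(H,H',B)$ fall into $O_K(1)$ orbits under relabeling. Consider an orbit in which $H$ and $H'$ share $w$ vertices, of which $w'$ are vertices of $J$. The orbit has size $\Theta(N^{2K+2-w})$, and $v(J)=2K+2-2w+w'$. It contributes to $\phi_{\mathbf T}\phi_{\mathbf T'}$ a multiple of $\phi_{\mathbf J}$ with coefficient
$$
O\big(N^{-(K+1)}N^{2K+2-w}N^{-v(J)/2}\zeta^{|B|}\big)=O\big(N^{(|B|-w')/2}\big).
$$

If $w'\ge1$, then $B$ is a forest on at most $w'$ vertices, so the coefficient is $O(N^{-1/2})$.

If $w'=0$, then $B$ is empty and no shared vertex meets $H\triangle H'$. By connectedness, either $H=H'$ or the trees are vertex-disjoint. The first case contributes $\delta$. In the second case, each member of $\mathbf T\sqcup\mathbf T'$ arises $1+\delta$ times, and
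$$
\#(\mathbf T\sqcup\mathbf T')=(1-o(1))\,\#\mathbf T\,\#\mathbf T'/(1+\delta).
$$
This gives the stated coefficient. The argument for $\phi'$ is identical, since $ps\ge1/N$.

(b) Let $\mathbf J$ be a tree with at most $K$ edges. Expand $\mathrm{cop}_{\mathbf J}$ using $z_e=q+\sigma\chi_e$. For a subforest $\mathbf F$ with $c$ components, the coefficient of $\phi_{\mathbf F}$ is
$$
\Theta\big(\#\mathbf J\,(\#\mathbf F)^{-1/2}q^{|\mathbf J|-|\mathbf F|}\sigma^{|\mathbf F|}\big)=\Theta\big(N^{1-c/2}(Nq)^{|\mathbf J|-|\mathbf F|/2}\big).
$$
Subtract the mean and divide by $\sqrt N$. Disconnected forests then contribute $O(\Delta^K/\sqrt N)$. The trees form a triangular system of bounded size, with entries $O(\Delta^K)$ and diagonal entries $\Omega(1)$. Its inverse has entries at most $\Delta^{C(K)}$. The resulting error is $o(1)$, since $\Delta=N^{o(1)}$. $\blacksquare$

### C.2 Counting without exact alignment

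**Lemma C.2.** Fix $s$, $n$, a tree $\mathbf T$ with $K\ge1$ edges, and $A\ge1$. For large $\Delta$ and $N$, there is a function $\widehat{\mathrm{cop}}_{\mathbf T}$ of $X_{1:n}$ such that
$$
\mathbb E\big(\widehat{\mathrm{cop}}_{\mathbf T}-\mathrm{cop}_{\mathbf T}(Z)\big)^2\le\Delta^{-A}N .
$$

Step 1 below is an almost-exact alignment statement of the kind proved by Cullina et al. (2019). The penalty for deleting vertices plays the role that Lipschitz extensions of subgraph counts play in private graph analysis (Kasiviswanathan et al., 2013).

*Proof.* For $n=1$ the count is observed, so assume $n\ge2$. An *alignment* is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of vertex permutations with $\pi_1=\mathrm{id}$. Put $U_\pi=\bigcup_i\pi_iY_i$, and let $V_\pi$ be the set of vertices moved by some $\pi_i$. For $\eta\in[0,1]$, define
$$
F_\eta=\min_{\pi,\ W\subseteq[N]}\Big\{|U_\pi|+|W|+\eta\,\mathrm{cop}_{\mathbf T}(U_\pi-W)\Big\},
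$$
where $U_\pi-W$ is obtained by deleting the vertices in $W$. This value is unchanged when each $Y_i$ is relabeled separately. So it is a function of $X_{1:n}$.

We will bound the variance of
$$
R_\eta=F_\eta-|Z|-\eta\,\mathrm{cop}_{\mathbf T}(Z).
$$
Let $(\pi,W)$ be a minimizer, chosen by a fixed rule.

**Step 1: few vertices are moved.** The graphs $U_\pi$ and $Z$ agree after deleting $V_\pi$. Comparing $(\pi,W)$ with $(\mathrm{id},W\cup V_\pi)$ gives
$$
|U_\pi|\le|Z|+|V_\pi|.\tag{8}
$$
Put $\epsilon=\mathrm e^{-s^2\Delta/100}$, and consider two events.

(E1) For every permutation $\psi$ that moves $k\ge1$ vertices, at most $9k$ edges $e\in\theta$ satisfy $\psi e\in\theta$ and $\psi e\ne e$.

(E2) For every $i\ge2$, every set of $k\ge\epsilon N/n$ vertices meets at least $s^2\Delta k/6$ edges of $Y_1\cap Y_i$.

If $\psi$ violates (E1), we can greedily pick $3k$ such edges so that they and their images are $6k$ distinct edges. At most $kN$ vertex pairs are moved by $\psi$. Hence (E1) fails with probability at most
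$$
\sum_{k\ge1}N^k\binom{kN}{3k}p^{6k}\le\sum_{k\ge1}(\Delta^6/N^2)^k\le1/N .
$$

The count in (E2) is binomial with mean at least $s^2\Delta k/3$. By Chernoff's bound, a given set fails with probability at most $\mathrm e^{-s^2\Delta k/24}\le\epsilon^{4k}$. For large $\Delta$ there are at most $(\mathrm en/\epsilon)^k\le\epsilon^{-2k}$ sets of size $k$. So (E2) fails with probability at most $n\sum_{k\ge1}\epsilon^{2k}\le\epsilon$.

Suppose both events hold and $|V_\pi|\ge\epsilon N$. For $e\in Z$, let $n_e\ge1$ be the size of its set of images $\{\pi_ie:e\in Y_i\}$. Images of distinct edges can coincide. Applying (E1) to each $\pi_j^{-1}\pi_i$ bounds the number of such coincidences, and gives
$$
|U_\pi|\ge\sum_{e\in Z}n_e-9n^2|V_\pi|.
$$
Some $\pi_i$ moves $k\ge|V_\pi|/n$ vertices. It fixes at most $k/2$ of the pairs that meet these vertices. By (E2), at least $(s^2\Delta/6-1/2)k$ edges have $n_e\ge2$. For large $\Delta$ this contradicts (8). Therefore
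$$
\mathbb E|V_\pi|\le(2\epsilon+1/N)\,N.\tag{9}
$$

**Step 2: locating the deleted vertices.** All distances below are in $\theta$. Let $c_v$ be the number of copies of $\mathbf T$ in $\theta$ that contain $v$. Define
$$
B=V_\pi\cup\{v:\eta c_v\ge1\}.
$$

Each $\pi_i$ preserves $V_\pi$ and fixes every other vertex. So a vertex outside $V_\pi$ that is adjacent to $V_\pi$ in $U_\pi$ is also adjacent to $V_\pi$ in $\theta$. Consequently, if $v$ has distance more than $K$ from $V_\pi$, then the copies of $\mathbf T$ through $v$ are the same in $U_\pi$ and in $Z$.

If such a vertex also has $\eta c_v<1$, it is not in $W$, since removing it from $W$ would lower the objective. Hence every vertex of $V_\pi\cup W$ is within distance $K$ of $B$.

**Step 3: the variance bound.** The vectors $(\theta_e,Y_{1,e},\dots,Y_{n,e})$ are independent over vertex pairs $e$. Resample one of them, and call the new value $R_\eta^e$.

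Suppose both endpoints of $e$ have distance more than $2K$ from $B$. Then they have distance more than $K$ from $V_\pi\cup W$, also in $\theta\cup\{e\}$. The objective at $(\pi,W)$ therefore changes by the same amount as $|Z|+\eta\,\mathrm{cop}_{\mathbf T}(Z)$. So $R^e_\eta\le R_\eta$.

Otherwise, let $u$ be an endpoint within distance $2K$ of $B$. Keep $\pi$ and add $\pi_1u,\dots,\pi_nu$ to $W$. This shows that $F_\eta$ grows by at most $2n$. The quantity $|Z|+\eta\,\mathrm{cop}_{\mathbf T}(Z)$ drops by at most $1+c_u$. So $R^e_\eta-R_\eta\le2n+1+c_u$.

If $e\notin\theta$, resampling changes nothing except with probability $p$. Fact 2.3 now gives
$$
\mathrm{Var}(R_\eta)\le\mathbb E\sum_{v\in B}w_v,\qquad
w_v=\sum_{u:\ \mathrm{dist}(u,v)\le2K}(\Delta+\deg_\theta u)(2n+1+c_u)^2 .
$$

Both $w_v/\Delta$ and $c_v$ are bounded by fixed polynomials in the size of the ball of radius $3K$ around $v$. That size is stochastically dominated by the population up to depth $3K$ of a branching process with $\mathrm{Bin}(N,p)$ offspring. Each fixed moment of this population is at most a fixed power of $\Delta$. So there is $C=C(K,n)\ge1$ with $\mathbb Ew_v^2\le\Delta^C$ and $\mathbb Ec_v^8\le\Delta^C$.

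By Cauchy–Schwarz, Markov's inequality and (9),
$$
\mathrm{Var}(R_\eta)\le\sqrt{\mathbb E|B|\cdot N\Delta^C}\le N\Delta^{C/2}\sqrt{2\epsilon+1/N+\eta^8\Delta^C}.\tag{10}
$$

**Step 4: the estimator.** Take $\eta=\Delta^{-C-A}$. For large $\Delta$ and $N$ we have $2\epsilon+1/N\le\eta^8$, using $\Delta=N^{o(1)}$. By (10), both $R_\eta$ and $R_0$ have variance at most $2N\Delta^C\eta^4$. Moreover,
$$
\frac{F_\eta-F_0}{\eta}=\mathrm{cop}_{\mathbf T}(Z)+\frac{R_\eta-R_0}{\eta}.
$$
Define $\widehat{\mathrm{cop}}_{\mathbf T}$ by subtracting $\mathbb E[R_\eta-R_0]/\eta$ from the left side. This constant depends only on $\mathbf T$, $\eta$ and the known parameters $N,\Delta,s,n$. The mean squared error is at most $8N\Delta^C\eta^2\le\Delta^{-A}N$. $\blacksquare$

### C.3 The algorithm

Fix $K$, to be chosen below, and put $t=t_K$. Sums over $\mathbf T$ range over the trees with $K$ edges.

Apply Lemma C.2 to each tree in Lemma C.1(b), with $A$ large in terms of $K$. For large $\Delta$ and $N$, the learner obtains an estimate of each $\phi_{\mathbf T}(Z)$ with $L^2$ error at most $1/t$. Let $y_{\mathbf T}$ be this estimate rounded to the nearest multiple of $1/t$. Then $\|y_{\mathbf T}-\phi_{\mathbf T}(Z)\|_2\le2/t$.

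If some $|y_{\mathbf T}|$ exceeds $t$, the learner outputs the classifier that always rejects. Since $\|y_{\mathbf T}\|_2\le3$, this has probability at most $9/t$. Otherwise it outputs the vector $(y_{\mathbf T})$, and the classifier accepts $x$ when
$$
\sum_{\mathbf T}y_{\mathbf T}\,\phi'_{\mathbf T}(x)\ge a/2,\qquad a=\rho^{K/2}t .
$$

**Memorization.** There are at most $(2t^2+1)^t+1$ possible outputs. So the memorization is bounded in terms of $K$ alone.

**Accuracy.** Let $S=\sum_{\mathbf T}\phi_{\mathbf T}(Z)\phi'_{\mathbf T}(x)$, where $x$ is the test example. For both positive and null examples, Cauchy–Schwarz shows that the classifier's statistic is within $2$ of $S$ in $L^1$.

On a null example, $S$ has mean $0$ and variance $t$. On a positive example, (2) gives $\mathbb ES=a$. Lemma C.1(a) and (2) give
$$
\mathbb ES^2=t+\rho^K(t^2+t)+o(1),
$$
so $\mathrm{Var}(S)\le3t$ for large $N$.

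By Markov's and Chebyshev's inequalities, each applied with deviation $a/4$, the error is at most
$$
\frac9t+\frac8a+\frac{48}{\rho^Kt}.
$$
By (4), $\rho\ge(r_n+\rho_\star)/2>\rho_\star$ for large $N$. Fact 2.4 then shows that all three terms tend to zero as $K$ grows. Choosing $K=K(s,n,\alpha)$ makes the error at most $\alpha$. This completes the proof of Theorem 4.2. $\blacksquare$
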